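# Minimax Rates for the Cumulative Incidence of a Rare Outcome under Dynamic Treatment Regimes with Competing Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of long-term treatment often concern a rare event in a population where death is common and few patients follow the regime of interest. We determine how accurately the cumulative incidence can then be estimated. Our model has a fixed number of visits, time-varying confounders with densities bounded above and below, and Hölder nuisance functions, of which the competing-event hazards and sequential regressions are the least smooth. The smoothness indices and the orders of attrition and rarity are known. The minimax relative error is a sum of five terms, up to logarithmic factors and an arbitrarily small power in one term. Four terms reflect sampling error or a pair of nuisance errors. The fifth couples the propensity score with both hazards, and it can dominate only when rarity and attrition occur together. For polynomially rare outcomes we also obtain the sharp exponent of the number of events below which efficient estimation is possible.

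## 1 Introduction

The safety of a long-term therapy is often judged by the cumulative incidence of an uncommon adverse event under a dynamic treatment regime (DTR). Such an analysis has several sample sizes. Many patients are at risk before a treatment decision, fewer remain compatible with the regime after it, and fewer still have the event. Mortality, the usual competing risk, is learned from far more events than the outcome itself.

Shah et al. (2026), motivated by bisphosphonate drug holidays, identify this combination of attrition and rarity as the reason to seek efficient estimators. They derive the efficient influence function (EIF) and prove that a one-step estimator is efficient when, at each visit, the product of the propensity and regression errors is $o_p(n^{-1/2})$. Related guarantees are given by Luedtke et al. (2017) and Díaz et al. (2024). These theorems hold the degrees of attrition and rarity fixed. Zhang et al. (2023) allow vanishing overlap at a single time point, again under a product condition.

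The limits of such conditions have been studied mainly with one sample size. For a point treatment, Robins et al. (2009) proved the lower bound $n^{-1/2}+n^{-2s/(d+2s)}$, where $d$ is the dimension and $s$ is the total smoothness of the two nuisance functions. Higher-order estimators attain it if the covariate density is smooth enough (Robins et al., 2008, 2017). They attain the root-$n$ rate for $s>d/2$ without that requirement (Liu et al., 2017). Hou and Li (2026) study how the design affects rates for conditional effects. These results do not cover a regression that is a product of two hazards learned from very different numbers of events.

We find the minimax exponent for that problem in a longitudinal Hölder model, assuming that the propensity scores and outcome hazards are at least as smooth as the competing-event hazards and sequential regressions. There are three consequences:

1. Efficient estimation is possible at low smoothness if the outcome is rare enough, well beyond the range of the product condition.
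2. Modeling the two hazards separately, as Shah et al. do, can improve the optimal rate by a power of the sample size.
3. The optimal rate is not always determined by pairs of nuisance errors.

Section 2 presents the model, the lower bound and a matching estimator. Section 3 compares them with the product rate condition, and Section 4 discusses what remains open. Proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Notation and Data Structure

Fix a regime and visits $t=1,\dots,K$, and suppose that $n\ge3$ independent, identically distributed records are observed. A patient is *at risk* at visit $t$ if alive, event-free, uncensored and compatible with the regime before that visit. A covariate vector $X_t$ with at least one coordinate is then recorded. Write $H_t=(X_1,\dots,X_t)\in[0,1]^{d_t}$ and $d=d_K$. Three steps follow.

1. The patient is *retained*, meaning compatible and uncensored, with probability $\pi_t(H_t)=q_ta_t(H_t)$.
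2. A retained patient *survives* interval $t$ with probability $\nu_t(H_t)$.
3. A survivor has the event of interest with probability $\mu_t(H_t)=rb_t(H_t)$.

Let $Y_t$ indicate that all three occur. The constants $q_t\in(0,1]$ and $r\in(0,1/2]$ measure attrition and rarity, and may depend on $n$. Define

$$M=nq_1\cdots q_{K-1},\qquad m=Mq_K,\qquad N=mr .$$

Up to constants, these are the expected numbers at risk, retained, and having the event at the last visit. We assume $N\ge1$.

### 2.2 Causal Estimand

Define the sequential regressions by $G_k^{(k)}=\nu_k\mu_k$ and, for $t<k$,

$$G_t^{(k)}=\nu_t(1-\mu_t)\,E\big[G_{t+1}^{(k)}\mid H_t,\text{ at risk at }t+1\big].$$

Under sequential ignorability, positivity and consistency, the cumulative incidence under the regime is $\psi=\sum_{k\le K}\psi_k$, where $\psi_k=E[G_1^{(k)}]$ (Young et al., 2020; Shah et al., 2026). We study this functional.

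### 2.3 Model Assumptions

Let $\|\cdot\|_\sigma$ denote the Hölder norm of order $\sigma$, with $\|\cdot\|_0$ the supremum norm. Fix $B\ge4$, $\alpha,\beta>0$ and

$$0\le\gamma\le\min(\alpha,\beta).$$

**Assumption 1 (Boundedness).** The functions $a_t,\nu_t,b_t$ take values in $[1/B,1]$. Among patients at risk, the density of $X_t$ given $H_{t-1}$ takes values in $[1/B,B]$.

**Assumption 2 (Smoothness).** For all $t\le k\le K$, the norms $\|a_t\|_\alpha$, $\|b_t\|_\beta$, $\|\nu_t\|_\gamma$ and $\|G_t^{(k)}/r\|_\gamma$ are at most $B$.

These are conditions on the regime-specific functions. All of the functions are unknown, and the densities need not be continuous. With $\mathcal P$ the resulting model, the minimax relative error is

$$\mathfrak R=\inf_{\hat\psi}\sup_{P\in\mathcal P}\frac{E_P|\hat\psi-\psi|}{r}.$$

Estimators may use $q_t,r,\alpha,\beta,\gamma,B$. Constants $c,C$ depend only on $K,d,\alpha,\beta,\gamma,B$.

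### 2.4 Minimax Lower Bound

Put $s=\alpha+\gamma$ and define

$$\rho_Y=(mN)^{-\frac{\alpha+\beta}{d+2(\alpha+\beta)}},\qquad \rho_Z=m^{-\frac{2s}{d+2s}},\qquad \rho_{YZ}=m^{-\frac{\beta}{d+2s}}(mN)^{-\frac{s}{d+2s}},\qquad \rho_X=M^{-\frac sd}.$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\epsilon>0$ there is $c_\epsilon>0$ such that*

$$\mathfrak R\ \ge\ c\big(N^{-1/2}+\rho_Y+\rho_Z+\rho_{YZ}\big)+c_\epsilon M^{-\epsilon}\rho_X .$$

The terms $\rho_Y$ and $\rho_Z$ pair the propensity score with the outcome and with the competing event. Their proofs adapt Robins et al. (2009) to unequal sample sizes. The term $\rho_X$ is the cost of a rough covariate density. It was anticipated for point treatments by Robins et al. (2008), and we claim no priority for it. We prove it by moment matching, a method that Zeng et al. (2024) use for discrete confounders.

The term $\rho_{YZ}$ needs a construction on two scales. The propensity score and the survival probability oscillate together on a fine scale. The sign of their correlation changes on a coarser scale, in step with the outcome hazard. Each coarse cell contains about one retained patient. The mortality data cannot reveal the local sign, so the pattern must be detected through the rare outcome.

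### 2.5 Nonparametric Estimation

#### 2.5.1 A Multilevel Estimator

We describe the estimator of $\psi_K$; the other incidences are handled in the same way. A *resolution* $j$ is a power of $2^d$ and labels the partition of $[0,1]^d$ into $j$ congruent cubes. Write $j^-=j/2^d$. Split the sample into three folds of nearly equal size.

- Fold 1 gives estimators $\hat w_z$ of $w=1/(a_1\cdots a_K)$ at resolutions $z$. Their bias keeps decreasing even when $z$ exceeds $m$ (Lemma 4).
- Fold 2 gives piecewise polynomial least squares estimators $\hat b_j$ of $b_K$, up to a resolution $j_0\asymp m/\log^3n$. Set $\hat b_{1^-}=0$.
- Fold 3, of size $n_3$, is used for averaging. Let $\mathbb Q$ denote summation over its patients at risk at visit $K$, divided by $Mn_3/n$.

Let $S$ be the indicator of being retained and surviving at visit $K$, divided by $q_K$. Our estimator is

$$\frac{\hat\psi_K}{r}=\sum_{j\le j_0}\mathbb Q\big[\hat w_{z(j)}(\hat b_j-\hat b_{j^-})S\big]+\mathbb Q\big[\hat w_{z(j_0)}(Y_K/r-\hat b_{j_0})S\big],\tag{1}$$

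with $z(j)$ given in (5). We rotate the folds, average in proportion to fold size, and sum over incidences to obtain $\hat\psi$.

With a common weight, (1) would telescope to an inverse probability weighted (IPW) estimator. As in multilevel Monte Carlo (Giles, 2008), each level instead receives its own accuracy. The finest and noisiest weights are applied to survivors, who are plentiful. The observed events receive the coarsest weights.

#### 2.5.2 Risk and Asymptotic Properties

Let $\tilde\psi$ be the sample mean of $\sum_tY_t/(\pi_1\cdots\pi_t)$, the IPW estimator with the true propensity scores. Let $\rho=\max(\rho_Y,\rho_Z,\rho_{YZ},\rho_X)$.

**Theorem 2.** *Under Assumptions 1 and 2,*

$$\sup_{P\in\mathcal P}\frac{E_P|\hat\psi-\tilde\psi|}{r}\le C(\log n)^C\Big\{\rho+m^{-1/2}+N^{-1/2}\rho^{\frac{\alpha}{\alpha+\beta}}\Big\}.$$

*In particular, $\mathfrak R\le C(\log n)^C(N^{-1/2}+\rho)$.*

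Theorems 1 and 2 give the exact minimax exponent whenever $M,m,N$ are powers of $n$. They also locate the boundary for efficiency. Define

$$N^*=\min\Big\{m^{\frac{2(\alpha+\beta)}{d}},\ m^{\frac{4s}{d+2s}},\ M^{\frac{2s}{d}}\Big\}.$$

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold and $N\to\infty$. Fix $\epsilon>0$, and let $\varphi$ be the EIF of Shah et al. (2026) for $\psi$.*

*(a) If $r\le n^{-\epsilon}$ and $N\le n^{-\epsilon}N^*$, then along every sequence of laws in $\mathcal P$, $\operatorname{Var}(\varphi)/n\asymp r^2/N$ and*

$$\hat\psi-\psi=\frac1n\sum_{i=1}^n\varphi_i+o_p(rN^{-1/2}),\qquad \frac{\sqrt n(\hat\psi-\psi)}{\sqrt{\operatorname{Var}(\varphi)}}\rightsquigarrow\mathcal N(0,1).$$

*(b) If $N\ge n^{\epsilon}N^*$, then $\sqrt N\,\mathfrak R\to\infty$.*

## 3 Comparison with the Product Rate Condition

Take $d=8$, $\alpha=\gamma=1$ and $\beta=2$. At the usual nonparametric rates, the relative errors of the last propensity score and the last regression are $m^{-1/10}$ and $N^{-1/6}+m^{-1/10}$. The analogue of the condition of Shah et al. asks that their product be $o(N^{-1/2})$. The table compares this requirement with Corollary 1.

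| Setting | Boundary for $N$ |
|---|---|
| Product condition at the usual rates | $m^{3/10}$ |
| Best possible, if both hazards are only assumed Lipschitz | $m^{1/2}$ |
| Best possible, $M\asymp m$ | $m^{1/2}$ |
| Best possible, $M\ge m^{4/3}$ | $m^{2/3}$ |

In general, smoothness $\beta>\gamma$ improves the rate only when rarity is combined with heavy attrition at the last decision. If $N\asymp m$, then $\rho_Y$ and $\rho_{YZ}$ are $O(\rho_Z)$. If $M\asymp m$, the rate reduces to $N^{-1/2}+m^{-s/d}$, because each remaining term is at most a weighted geometric mean of these two.

The three-way term cannot be omitted. Take $d=8$, $\alpha=1$, $\beta=1/5$, $\gamma=0$, $N=m^{3/4}$ and $M=m^2$. Then $\rho_{YZ}=m^{-39/200}$, while

$$N^{-1/2}=m^{-3/8},\qquad \rho_Y=m^{-21/104},\qquad \rho_Z=m^{-1/5},\qquad \rho_X=m^{-1/4}.$$

The margin is small but polynomial, and it persists for small positive $\gamma$.

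## 4 Discussion

For a rare outcome, the sampling error is set by the number of events, whereas confounding can be removed at a resolution set by the number of patients. This is why efficiency remains possible at low smoothness. A common competing event changes the problem because its fine structure can be learned from deaths and then transferred to the rare outcome. The term $\rho_{YZ}$ marks the limit of that transfer.

Several questions remain. We have not found the rate when the propensity score is the least smooth function. The logarithmic factors and the factor $M^{-\epsilon}$ are unresolved. The estimator is not adaptive, its constants depend on $K$, and we have not studied its finite-sample performance.

## References

Díaz, I., Hoffman, K. L. and Hejazi, N. S. (2024). Causal survival analysis under competing risks using longitudinal modified treatment policies. *Lifetime Data Analysis* 30.

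Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research* 56.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics* 24.

Liu, L., Mukherjee, R., Newey, W. K. and Robins, J. M. (2017). Semiparametric efficient empirical higher order influence function estimators. arXiv:1705.07577.

Luedtke, A. R., Sofrygin, O., van der Laan, M. J. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

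Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E. and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics* 45.

Shah, N., Carbone, L. D., Fink, H. A., Schousboe, J. T. and Huling, J. D. (2026). Nonparametric efficient estimation of dynamic treatment regimes with competing risks. arXiv:2608.28797.

Young, J. G., Stensrud, M. J., Tchetgen Tchetgen, E. J. and Hernán, M. A. (2020). A causal framework for classical statistical estimands in failure-time settings with competing events. *Statistics in Medicine* 39.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

Zhang, Y., Chakrabortty, A. and Bradic, J. (2023). Double robust semi-supervised inference for the mean: selection bias under MAR labeling with decaying overlap. *Information and Inference* 12.

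---

# SUPPLEMENTARY MATERIAL

## S.1 Conventions and Preliminary Facts

The symbol $\lesssim$ hides a constant, and $\lessapprox$ hides a factor $C(\log n)^C$. A bar on a smoothness index denotes division by $d$, so $\bar\alpha=\alpha/d$. Sums over $j$ or $l$ run over resolutions. We use three standard facts.

**(P1) Approximation.** If $\|g\|_\sigma\lesssim1$, then on each cube of resolution $l$, $g$ is uniformly within $Cl^{-\sigma/d}$ of a polynomial of degree at most $\lceil\sigma\rceil$.

**(P2) Noise levels.** Say that a random $F\in L^2(\mathbb Q)$ has *noise level* $V$ if $\operatorname{Var}\langle F,g\rangle\le V\|g\|^2$ for all $g$. By Schur's test, one may take

$$V=\sup_x\int|\operatorname{Cov}\{F(x),F(x')\}|\,d\mathbb Q(x').$$

The quantity $\sqrt V$ is subadditive, and multiplying $F$ by a bounded function changes $V$ by at most a constant factor. An orthogonal projection $\Pi$ satisfies $E\|\Pi(F-EF)\|^2\le V\operatorname{rank}\Pi$.

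**(P3) Two priors.** Suppose that two priors give $\psi/r$ means that differ by $g$ and standard deviations at most $v$. If their mixtures are within total variation $1/2$, the triangle inequality gives $\mathfrak R\ge g/4-v$. It suffices to have total variation at most $1/4$ with a Poisson$(n)$ sample size, since that size is at least $n$ with probability at least $1/2$.

## S.2 Lower Bound

Before visit $K$, take uniform covariates and $a_t=\nu_t=b_t=1/2$. Anything recorded after a patient leaves the risk set has a fixed conditional law. At visit $K$, for functions $y_0,\dots,y_3$ on $[0,1]^d$, give $X_K$ the conditional density $1+y_0$ and set

$$2a_K=1+\frac{y_1}{1+y_0},\qquad 2\nu_K=1+\frac{y_2}{1+y_0+y_1},\qquad 2b_K=1+\frac{y_3}{1+y_0+y_1+y_2}.$$

Then $\psi/r$ is an affine function, with slope of order one, of

$$T=\int\Big\{1+y_0+y_2+y_3-\frac{y_1(y_2+y_3)}{1+y_0+y_1}\Big\}.$$

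With a Poisson sample size, only patients at risk at visit $K$ are informative. Their histories and outcomes form a Poisson process with intensity $(1+\eta)\lambda$. Here $\lambda$ is the intensity at $y=0$, and $\eta=y_0+\sum_{i=1}^3y_ie_i$ with the following scores.

| | not retained | died | survived, no event | event |
|---|---|---|---|---|
| $e_1$ | $-q_K/(2-q_K)$ | $1$ | $1$ | $1$ |
| $e_2$ | $0$ | $-1$ | $1$ | $1$ |
| $e_3$ | $0$ | $0$ | $-r/(2-r)$ | $1$ |

Our priors are indexed by $\sigma=\pm1$ and are independent across cubes.

**Lemma 1.** *Consider a cube of volume $O(1/m)$ on which $y_0=0$, $\int y_1=0$ and $\sum_i|y_i|\le1/2$. The squared Hellinger distance between the two mixtures on this cube is at most*

$$C\,E\Big[\sigma\sigma'\exp\Big(\sum_{i=1}^3I_i\int y_iy_i'\Big)\Big].\tag{2}$$

*Here $\sigma$ is a uniform sign, $y$ is drawn from prior $\sigma$, and $(\sigma',y')$ is an independent copy. The constants satisfy $0\le I_1,I_2\lesssim m$ and $0\le I_3\lesssim N$.*

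*Proof of Lemma 1.* Let $\varepsilon=1/2$ for retained patients and $\varepsilon=q_K/2$ otherwise, so that $|\eta|\le\varepsilon$. The likelihood ratio relative to $\lambda$ is $\mathcal L=\prod(1+\eta)\ge\prod(1-\varepsilon)$, with products over the observed points. Let $\mathcal L_\pm$ be its prior averages. The squared distance is at most

$$E_\lambda\frac{(\mathcal L_+-\mathcal L_-)^2}{4\prod(1-\varepsilon)}=E\Big[\sigma\sigma'\exp\int\frac{\varepsilon+\eta+\eta'+\eta\eta'}{1-\varepsilon}\,d\lambda\Big],$$

where we used $E_\lambda\prod g=\exp\int(g-1)\,d\lambda$. The integral of $\varepsilon/(1-\varepsilon)$ is nonrandom and bounded. The terms linear in $\eta$ or $\eta'$ vanish, because $\int y_1=0$ and $e_2,e_3$ have mean zero among retained patients. Finally, the $e_i$ are orthogonal under $\lambda/(1-\varepsilon)$, with squared norms $I_i$ per unit volume. ∎

*Proof of Theorem 1.* Let $\kappa>0$ be a small constant. First take the constant perturbation $y_3=\sigma\kappa N^{-1/2}$, with the other $y_i$ zero. The squared Hellinger distance is $O(\kappa^2)$, so (P3) gives $\mathfrak R\gtrsim N^{-1/2}$.

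For each of $\rho_Y,\rho_Z,\rho_{YZ}$ we may now assume that the term exceeds $N^{-1/2}$. Each construction below then has at least $cm$ independent cubes, so the prior standard deviation of $T$ is $O(m^{-1/2})=O(N^{-1/2})$. By (P3) and the bound just proved, it suffices to separate the prior means of $T$ while keeping the mixtures close.

Fix a nonzero smooth $\phi$ with $|\phi|\le1$, supported inside the unit cube and odd in the last coordinate about the center. We also write $\phi$ for its copy rescaled to any cube of resolution $l$. Put $\delta_1=\kappa l^{-\bar\alpha}$ and $\delta_2=\kappa l^{-\bar\gamma}$. Unless stated otherwise, $\xi$ and $\zeta$ are independent uniform signs, and unspecified $y_i$ are zero.

*Step 1: $\rho_Y$ and $\rho_Z$.* Take $l\asymp mN\rho_Y^2$ and $\delta_3=\kappa l^{-\bar\beta}$. On each cube put $y_1=\delta_1\xi\phi$ and $y_3=\sigma\delta_3\xi\phi$. The means of $T$ differ by an amount of order $\delta_1\delta_3\asymp\kappa^2\rho_Y$. The expectation in (2) equals

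$$\sinh\Big(I_1\delta_1^2\int\phi^2\Big)\,\sinh\Big(I_3\delta_3^2\int\phi^2\Big).$$

Both arguments are bounded. Summing over cubes bounds the squared Hellinger distance by $CmN(\delta_1\delta_3)^2/l\lesssim\kappa^4$. For $\rho_Z$, repeat this with $y_2=\sigma\delta_2\xi\phi$ in place of $y_3$, and with $l\asymp m^2\rho_Z^2$.

*Step 2: $\rho_{YZ}$.* Take a coarse resolution $j\asymp m$ and a fine resolution $l\asymp mN\rho_{YZ}^2$ with $l\ge4^dj$. Put $\delta_3=\kappa j^{-\bar\beta}$, so that $\delta_1\delta_2\delta_3\asymp\kappa^3\rho_{YZ}$.

On a coarse cube, let $\chi$ be a rescaled smooth bump that equals one on the concentric cube of half the side. Let $\Phi=\sum_i\xi_i\phi_i$, summed over the fine cubes of that inner cube. With one sign $\zeta$ for each coarse cube, set

$$y_1=\delta_1\Phi,\qquad y_2=\sigma\zeta\delta_2\Phi,\qquad y_3=\delta_3\{\zeta\chi+(\zeta\delta_1+\sigma\delta_2)\Phi\}.$$

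Since $y_3=\delta_3\zeta\chi(1+y_1+y_2)$, the hazard $2b_K=1+\delta_3\zeta\chi$ has no fine oscillation. The integrand of $T$ is $(1+\delta_3\zeta\chi)\{1+y_2/(1+y_1)\}$. Averaging over $\zeta$ and then $\xi$ gives

$$E_\sigma T=1-\sigma\delta_1\delta_2\delta_3\int_{[0,1]^d}\frac{\Phi^2}{1-\delta_1^2\Phi^2}.$$

The means are therefore separated by an amount of order $\kappa^3\rho_{YZ}$.

Apply Lemma 1 on one coarse cube. Put $\vartheta=I_3\delta_3^2/m$ and $U=\int\Phi\Phi'$. As $\int\chi\Phi=0$, the exponent in (2) is $\zeta\zeta'\vartheta m\int\chi^2+\Lambda U$, where

$$\Lambda=I_1\delta_1^2+I_2\delta_2^2\sigma\sigma'\zeta\zeta'+m\vartheta(\zeta\delta_1+\sigma\delta_2)(\zeta'\delta_1+\sigma'\delta_2).$$

The variable $U$ is symmetric and independent of $\sigma,\sigma',\zeta,\zeta'$. It satisfies $|U|\lesssim1/m$ and $EU^2\lesssim1/(lm)$. Hence the expectation in (2) equals

$$F(\delta_1,\delta_2,\vartheta)=E\Big[\sigma\sigma'e^{\zeta\zeta'\vartheta m\int\chi^2}\{\cosh(\Lambda U)-1\}\Big].$$

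This is an entire function of three complex variables. On the unit polydisc $|\Lambda|\lesssim m$, so $|F|\lesssim m^2EU^2\lesssim m/l$ there.

Changing the signs of $(\zeta,\zeta')$ shows that $F$ is even in $\delta_1$. Changing those of $(\sigma,\sigma')$ shows that it is even in $\delta_2$. Moreover, $F$ vanishes in each of three cases:

- If $\delta_2=0$, then $\Lambda$ does not involve $\sigma$.
- If $\delta_1=0$, then $\sigma$ affects only the sign of $\Lambda$.
- If $\vartheta=0$, the factor multiplying $\sigma\sigma'$ involves $(\sigma,\zeta)$ only through $\sigma\zeta$, which is independent of $\sigma$.

Thus $F/(\delta_1^2\delta_2^2\vartheta)$ is entire, and the maximum modulus principle gives $|F|\lesssim(m/l)\delta_1^2\delta_2^2\vartheta$. Summing over coarse cubes bounds the squared Hellinger distance by $CmN(\delta_1\delta_2\delta_3)^2/l\lesssim\kappa^6$.

*Step 3: $\rho_X$.* Fix an even integer $p\ge2$, and take $l\asymp M^{p/(p-1)}$ with $l(M/l)^p\le1/4$. On each cube put

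$$y_0=\tfrac12\phi\cos\Theta,\qquad y_1=\delta_1\xi\phi,\qquad y_2=\delta_2\zeta\xi\phi.$$

Here $(\Theta,\zeta)$ has density $1+\sigma\zeta\cos(p\Theta)$ relative to a uniform angle and a uniform sign.

If a cube has fewer than $p$ patients at risk, its likelihood is a polynomial in $\cos\Theta$ of degree less than $p$. It is then orthogonal to $\cos(p\Theta)$, and the two mixtures agree. Their total variation is therefore at most $l(M/l)^p\le1/4$.

The means of $T$ differ by

$$2\delta_1\delta_2\,E\Big[\cos(p\Theta)\int_{[0,1]^d}\frac{\phi^2}{1+\delta_1\xi\phi+\frac12\phi\cos\Theta}\Big],$$

where now $\Theta$ is uniform and $\phi$ is unscaled. Expand in powers of $\cos\Theta$. Odd powers contribute zero, even powers contribute nonnegative amounts, and $E[\cos(p\Theta)\cos^p\Theta]=2^{-p}$. The difference is thus at least $c_pl^{-\bar s}$. For large $p$, this is at least $c_\epsilon M^{-\epsilon}\rho_X$.

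*Step 4: membership in $\mathcal P$.* In each construction, $2a_K-1$, $2\nu_K-1$ and $2b_K-1$ are sums of disjoint rescaled smooth bumps. Their amplitudes are $O(\kappa)$ times the side length raised to the powers $\alpha$, $\gamma$ and $\beta$. Their Hölder norms are therefore $O(\kappa)$.

Likewise, $4\nu_Kb_K-1$ and $(1+y_0)(4\nu_Kb_K-1)$ have $\gamma$-norm $O(\kappa)$. Since $y_0$ integrates to zero in the last coordinate, $1+y_0$ is a conditional density, and integration gives the required bound on every $G_t^{(K)}/r$. Assumptions 1 and 2 hold for small $\kappa$. ∎

## S.3 Upper Bound

It suffices to treat $\psi_K$ and one ordering of the folds. Earlier incidences have smaller dimension and sample sizes at least as large, so their bounds are no larger. We may assume that $n$ is large and $m\ge\log^4n$, since otherwise the estimate zero satisfies Theorem 2.

### S.3.1 Conditioning

Let $l_0$ and $j_0$ be the largest resolutions not exceeding $M/\log^3n$ and $m/\log^3n$. Put $D=\lceil\alpha\rceil+\lceil\beta\rceil$ and $c_1=\min(\alpha,1/2)/(2d)$, and fix an integer $J\ge4\bar\alpha/c_1$.

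Divide fold 1 into $K(J+1)$ parts, with $J+1$ parts for each visit. For visit $t$, use one part to form a histogram regression estimate $\hat a_t$ of $a_t$, with side of order $m^{-1/(2d)}$, truncated to $[1/B,1]$. By Bernstein's inequality and Assumption 1, the following hold with probability $1-O(n^{-2})$.

1. For each $t$, $\|\hat a_t-a_t\|_\infty\lessapprox m^{-c_1}$.
2. In each of the other $J$ parts for visit $t$, every cube of side $l_0^{-1/d}$ in the partition of $[0,1]^{d_t}$ has at least $cnq_1\cdots q_{t-1}v$ patients at risk, where $v$ is its volume.
3. For each $j\le j_0$, consider a Lebesgue-orthonormal basis of the piecewise polynomials of degree $\lceil\beta\rceil$. Its Gram matrix, summed over fold 2 survivors of interval $K$, has all eigenvalues of order $m$.
4. The measure $\mathbb Q$ gives mass $O(1/l_0)$ to each cube of resolution $l_0$.

Let $\mathcal E$ be this event. If one of the observable conditions 2–4 fails, we report zero. We also truncate (1) to $[-n^{1/2},n^{1/2}]$.

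Until the last step of the proof, we work on $\mathcal E$ with the untruncated estimator. We condition on the $\hat a_t$, the counts in condition 2, the histories in condition 3, and the histories defining $\mathbb Q$. Unmarked norms and inner products are those of $L^2(\mathbb Q)$.

### S.3.2 Estimation of the Weights

Let $f_t$ be the subdensity of $H_t$ on the event of being at risk, divided by $q_1\cdots q_{t-1}$. It is bounded above and below. The next lemma uses the Neumann series that underlies higher-order influence functions (Robins et al., 2008).

**Lemma 2.** *Each of the $J$ parts gives a piecewise polynomial $\tilde a_t$ that is independent across the cubes of condition 2 and has pointwise variance $\lessapprox1/(mv)$. Its mean $a_t^\circ$ is nonrandom and satisfies*

$$\|a_t^\circ-a_t\|_\infty\lesssim l_0^{-\bar\alpha},\qquad \Big|\int(a_t^\circ-a_t)gf_t\Big|\lesssim l_0^{-\bar s}\|g\|_\gamma.$$

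*Proof of Lemma 2.* On one cube, let $p$ be a basis of the polynomials of degree $D$ that is orthonormal for the uniform law. Then $|p|^2\le c_0$ for a constant $c_0$. The matrix $\Gamma=E[pp^\top]$, computed among patients at risk in the cube, satisfies $\Gamma\succeq cI$.

Given the counts, these patients are independent and identically distributed. Divide them into groups of size $n_0+1$, where $n_0=\lceil\log^2n\rceil$. For a group with basis values $p_0,\dots,p_{n_0}$, let $R_0$ indicate that its first patient is retained, and form

$$\frac{p(x)^\top}{c_0}\sum_{k=0}^{n_0}\prod_{i=1}^k\Big(I-\frac{p_ip_i^\top}{c_0}\Big)\,\frac{p_0R_0}{q_t}.$$

Each matrix factor is a contraction, so the second moment is $O(n_0^2/q_t)$. Averaging over groups defines $\tilde a_t$ and gives the variance bound. The mean is

$$p(x)^\top\{I-(I-\Gamma/c_0)^{n_0+1}\}\Gamma^{-1}E[pa_t].$$

This is within $O(e^{-cn_0})$ of the $L^2(f_t)$ projection of $a_t$. Both bounds follow from (P1) and the orthogonality of the projection error to polynomials. ∎

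Put $w^\circ=1/(a_1^\circ\cdots a_K^\circ)$. The truncation in the next proof follows the idea of Kerkyacharian and Picard (1996) and Robins et al. (2017).

**Lemma 3.** *For $1\le L\le m^4$ there is an estimator $\tilde w_L$ with $\|E\tilde w_L-w^\circ\|_\infty\lessapprox L^{-\bar\alpha}$ and noise level $\lessapprox1/m+\sqrt L/m^2$.*

*Proof of Lemma 3.* Expand $w^\circ$ about $(\hat a_1,\dots,\hat a_K)$ to order $J$. The remainder is $\lessapprox m^{-c_1J}\le L^{-\bar\alpha}$. Each term is a known bounded function times at most $J$ factors of the form $a_t^\circ-\hat a_t$.

Let $P_l$ be the Lebesgue projection onto piecewise polynomials of degree $D$ on cubes of side $l^{-1/d}$. Write each factor as

$$(P_1a_t^\circ-\hat a_t)+\sum_{1<l\le l_0}(P_l-P_{l^-})a_t^\circ.$$

The summand at resolution $l$ is $O(l^{-\bar\alpha})$. Multiplying out gives $O(\log^Jn)$ products. Discard those whose resolutions have product greater than $L$; each of them is $O(L^{-\bar\alpha})$. In the others, replace $a_t^\circ$ in the $i$th factor by the $i$th copy of $\tilde a_t$. This defines $\tilde w_L$, and independence of the copies gives the bias bound.

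A factor at resolution $l$ has pointwise variance $\lessapprox l^{d_t/d}/m\le l/m$. Its covariance with its value at a given point vanishes outside a set of $\mathbb Q$-mass $O(l^{-d_t/d})$. Its absolute covariance therefore integrates to $\lessapprox1/m$.

Split each factor into its bounded mean and its centered part. Consider a product with $k\ge1$ centered parts, at resolutions $l_1\ge\dots\ge l_k$. Their covariances multiply. Integrate the first and bound the others by their variances. By (P2), the noise level is

$$\lessapprox\frac{l_2\cdots l_k}{m^k}\le\frac{L^{1-1/k}}{m^k}.$$

This equals $1/m$ for $k=1$. For $k\ge2$ it is at most $\sqrt L/m^2$, because $L\le m^{2k}$. ∎

Let $\Pi_l$ be the orthogonal projection in $L^2(\mathbb Q)$ onto piecewise polynomials of degree $D$ at resolution $l$. Put $\Delta_l=\Pi_l-\Pi_{l^-}$, with $\Pi_{1^-}=0$. For $z\le\min(m^2,l_0)$, define

$$\hat w_z=\sum_{l\le z}\Delta_l\tilde w_{L(l)},\qquad L(l)=z^2\min(1,m/l)^2\in[z,m^4].$$

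**Lemma 4.** *The error $e=\hat w_z-w^\circ$ has noise level $\lessapprox1/m+z/m^2$, and*

$$\|Ee\|\lessapprox z^{-\bar\alpha},\qquad E\|e-Ee\|^2\lessapprox z/m.$$

*Suppose further that $j\le m$, $\|g\|\lesssim j^{-\bar\beta}$ and, for all $l$,*

$$\|g-\Pi_lg\|\lesssim\max(l,j)^{-\bar\beta}+j^{-\bar\beta}l^{-\bar\gamma}.\tag{3}$$

*Then $|\langle Ee,g\rangle|\lessapprox z^{-\bar\alpha-\bar\beta}+j^{-\bar\beta}z^{-\bar s}$.*

*Proof of Lemma 4.* The noise level follows from Lemma 3 and $L(l)\le z^2$. Since $\Delta_l$ has rank $O(l)$, (P2) gives

$$E\|e-Ee\|^2\lessapprox\sum_{l\le z}l\big\{1/m+\sqrt{L(l)}/m^2\big\}\lessapprox z/m.$$

Lemma 3 gives $\|\Delta_lEe\|\lessapprox L(l)^{-\bar\alpha}$ for $l\le z$. By (P1) and Lemma 2, $\|(I-\Pi_z)Ee\|\lesssim z^{-\bar\alpha}$. This bounds $\|Ee\|$. Orthogonality and (3) then give

$$|\langle Ee,g\rangle|\lessapprox\max_{l\le z}L(l)^{-\bar\alpha}\big\{\max(l,j)^{-\bar\beta}+j^{-\bar\beta}l^{-\bar\gamma}\big\}+z^{-\bar\alpha}\big(z^{-\bar\beta}+j^{-\bar\beta}z^{-\bar\gamma}\big).$$

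For $l\le m$, the expression being maximized is at most $2z^{-2\bar\alpha}j^{-\bar\beta}\le2z^{-\bar s}j^{-\bar\beta}$, because $\gamma\le\alpha$. For $m\le l\le z$, each of its two summands is a power of $l$ and is largest at an endpoint. The endpoint $l=m$ has just been treated, and at $l=z$ we use $L(z)\ge z$. ∎

### S.3.3 Risk of the Estimator

*Proof of Theorem 2. Step 1: the hazard fits.* Write $b=b_K$ and $u=a_K\nu_K$. Let $\hat b_j$ be the least squares fit of $Y_K/r$ among fold 2 survivors, using the basis in condition 3. Its conditional mean $b_j^\circ$ satisfies $\|b_j^\circ-b\|_\infty\lesssim j^{-\bar\beta}$ by (P1). The responses have variance $O(1/r)$, so the coefficient vector has covariance $\preceq CI/N$. With condition 4, this gives

$$\sup_xE\hat b_j(x)^2\lesssim1+j/N,\qquad \operatorname{Var}\langle\hat b_j,g\rangle\lesssim\|\Pi_jg\|^2/N.\tag{4}$$

The function $g=(b-b_j^\circ)u$ satisfies (3). For $l<j$ this follows from its size. For $l\ge j$, take local polynomial approximations $p_1$ of $b$ and $p_2$ of $u$, and use

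$$g-(p_1-b_j^\circ)p_2=(b-b_j^\circ)(u-p_2)+(b-p_1)p_2.$$

By taking differences, $(b_j^\circ-b_{j^-}^\circ)u$ also satisfies (3).

*Step 2: tuning.* Put $\tau=\max(\rho_Y,\rho_Z,\rho_{YZ},l_0^{-\bar s})\lessapprox\rho$ and $z_0=\tau^{-1/(\bar\alpha+\bar\beta)}$. Let $z=z(j)$ be the largest resolution not exceeding

$$\max\big\{z_0,\ (\tau j^{\bar\beta})^{-1/\bar s}\big\}.\tag{5}$$

Then $z\le\tau^{-1/\bar s}\le\min(m^2,l_0)$, so Lemma 4 applies. Its bound on $|\langle Ee,g\rangle|$ is $\lessapprox\tau$.

The inequalities $\tau\ge\rho_Y$, $\tau\ge\rho_Z$ and $\tau\ge\rho_{YZ}$ are respectively equivalent to

$$z_0\le mN\tau^2,\qquad \tau^{-1/\bar s}\le m^2\tau^2,\qquad (\tau m^{\bar\beta})^{-1/\bar s}\le mN\tau^2.$$

The function $j(\tau j^{\bar\beta})^{-1/\bar s}$ is monotone on $[1,m]$, so it is at most $m^2N\tau^2$. Also, $j\ge z_0$ implies $z(j)\le z_0$. Together these facts give

$$\frac z{m^2}+\frac{jz}{m^2N}+\frac{\min(j,z)}{mN}\lesssim\tau^2.\tag{6}$$

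*Step 3: bias and variance.* Subtracting $\mathbb Q[w^\circ SY_K/r]$ from (1) replaces each $\hat w_z$ by $e=\hat w_z-w^\circ$. Since $E[S\mid H_K]=u$ among patients at risk, Steps 1 and 2 show that every summand has mean $\lessapprox\tau$ in absolute value.

Consider the summand $\mathbb Q[eAS]$, where $A=\hat b_j-\hat b_{j^-}$. We decompose its variance over the three independent folds.

- Fold 3 contributes at most $CE\|eA\|^2/m\lessapprox m^{-1}(z^{-2\bar\alpha}+z/m)(1+j/N)$.
- Fold 2 contributes at most $CE\|\Pi_j(eu)\|^2/N$, by (4). By (P2) and Lemma 4, this is $\lessapprox N^{-1}\{z^{-2\bar\alpha}+\min(z/m,\ j/m+jz/m^2)\}$.
- Fold 1 contributes $\operatorname{Var}\langle e,uEA\rangle\lessapprox1/m+z/m^2$.

By (6), the total is $\lessapprox\tau^2+1/m+z_0^{-2\bar\alpha}/N$.

For the last summand of (1), take $A=b-\hat b_{j_0}$. The randomness of $Y_K$ adds at most $CE\|e\|^2/N\lessapprox z^{-2\bar\alpha}/N+z/(mN)$. This obeys the same bound, by (6) and $m\lessapprox j_0$. There are $O(\log n)$ summands, so

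$$E\big|\hat\psi_K/r-\mathbb Q[w^\circ SY_K/r]\big|\lessapprox\tau+m^{-1/2}+N^{-1/2}z_0^{-\bar\alpha}.\tag{7}$$

*Step 4: removing the conditioning.* The variable $\mathbb Q[(w^\circ-w)SY_K/r]$ is an average of independent terms, with variance $O(l_0^{-2\bar\alpha}/N)$. Uniformly,

$$\frac{w^\circ}{w}-1=\sum_t\frac{a_t-a_t^\circ}{a_t}+O(l_0^{-2\bar\alpha}).$$

Its mean is therefore

$$\sum_t\int(a_t-a_t^\circ)\frac{G_t^{(K)}/r}{a_1\cdots a_t}f_t+O(l_0^{-2\bar\alpha})=O(l_0^{-\bar s}),$$

by Lemma 2 and Assumption 2. Since $z_0\le l_0$, replacing $w^\circ$ by $w$ preserves the bound in (7).

The resulting variable $\mathbb Q[wSY_K/r]$ has bounded second moment. Consequently, the truncation and the complement of $\mathcal E$ together add $O(n^{-1/2})$ to the expected error. Averaging over folds and summing over incidences turns this variable into $\tilde\psi/r$. As $z_0^{-\bar\alpha}=\tau^{\alpha/(\alpha+\beta)}$, the first claim follows. The second follows because $\tilde\psi$ is unbiased, with variance $O(r/m)=O(r^2/N)$. ∎

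## S.4 Asymptotic Results

*Proof of Corollary 1.* Direct calculation gives

$$N\rho_Y^2=\big(Nm^{-2(\alpha+\beta)/d}\big)^{\frac d{d+2(\alpha+\beta)}},\qquad N\rho_Z^2=Nm^{-\frac{4s}{d+2s}},$$

$$N\rho_{YZ}^2=\big(Nm^{-2(s+\beta)/d}\big)^{\frac d{d+2s}},\qquad N\rho_X^2=NM^{-2s/d}.$$

Part (b) follows from Theorem 1, applied with $\epsilon/4$.

For (a), the same identities and $s\ge\alpha$ show that $\sqrt N\rho$ is at most a negative power of $n$. So is $\sqrt{N/m}=\sqrt r$. Theorem 2 then gives $\hat\psi-\tilde\psi=o_p(rN^{-1/2})$.

The estimator $\tilde\psi$ is a sum of independent terms of size $O(1/m)$, and its variance is of order $r/m$. The ratio of the largest term to the standard deviation is $O(N^{-1/2})$, so Lindeberg's theorem applies.

Finally, the EIF in Theorem 3 of Shah et al. (2026), summed over incidences, is $\sum_tY_t/(\pi_1\cdots\pi_t)-\psi$ plus a fixed number of further terms. Each is bounded in absolute value by a sequential regression, which is $O(r)$, times either one or an inverse probability weight with second moment $O(n/m)$. Their sum has mean zero. Its sample average thus has variance $O(r^2/m)=o(r^2/N)$, which proves (a). ∎
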